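\documentclass[aps,pra,onecolumn,amsfonts,amsmath,floatfix]{revtex4}
\usepackage{amssymb,times}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Adaptive estimation of nearly sparse many-body Hamiltonians\\ below the compressed sensing bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compressed sensing estimates a nearly $s$-sparse Hamiltonian in dimension $d$ from $\bO(s\log d)$ expectation values. We show that fewer suffice if the observables are chosen adaptively. For a qubit Hamiltonian with a known norm bound, and expectation values accurate to $\eta\le(256s)^{-5}$, our algorithm uses $\bO\big(s\log d/\log(1/\eta)+s\log(2s\log d)\big)$ of them. It prepares only product states, averages functions of the outcomes of single-qubit measurements, and has polynomial classical cost. For each fixed Hamiltonian, with high probability, its $l_2$ error is at most a constant times that of the best $s$-term Pauli approximation, plus a term proportional to $\eta^{1/5}$. The interactions need not be local. For $s$ polynomial in the number of qubits, the count is optimal over a wide range of $\eta$, and it falls to $\bO(s\log\log d)$ at $\eta=d^{-\Omega(1)}$. We also prove that this latter precision is already needed by every nonadaptive scheme that uses polynomially many expectation values and allows arbitrary Pauli terms.
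\end{abstract}
\maketitle

\section{Introduction}

The Hamiltonian of a many-body device usually has to be inferred from measured expectation values. On $n$ qubits, with $d=2^n$, it has $d^2-1$ unknown coefficients, of which often only a small number $s$ matter. When the positions of those $s$ coefficients are unknown, a basic question is how many experimental configurations are needed to find them. Here a configuration is one input state, one evolution time and one observable, and it yields one number.

Shabani, Mohseni, Lloyd, Kosut and Rabitz \cite{Shabani} addressed this question with compressed sensing. Let $h$ be the coefficient vector and $h(s)$ its best $s$-term approximation. Their main theorem uses $\bO(s\log(d^4/s))$ random configurations and returns $h^\star$ with
\begin{equation}
\|h^\star-h\|_{2}\le \frac{d_1}{\sqrt s}\,\|h-h(s)\|_{1}+d_2\,\epsilon_{\rm data},
\label{old}
\end{equation}
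where $d_1,d_2$ are constants and $\epsilon_{\rm data}$ bounds the noise and linearization error in the normalized data. The theorem assumes a concentration inequality for the ensemble of configurations. Its decoder is a convex program in exponentially many variables, and scalable post-processing is left open there.

Tu \emph{et al.} \cite{Tu} found that the sufficient condition of Ref.~\cite{Shabani} fails for natural ensembles as $n$ grows. They proposed a rescaling of the unknowns, with $\bO(s\log(d^2/s))$ equations. Ma \emph{et al.} \cite{Ma} combined compressed sensing with quantum control for $k$-body Hamiltonians. Most work on unrestricted Pauli terms minimizes the number of shots or the evolution time. Yu \emph{et al.} \cite{Yu} gave an efficient algorithm for random supports whose number of measurements is proportional to $s\log d$. Heisenberg-limited protocols are known when control is available \cite{Hu,Abbas}. Without control, Zhou and Gong \cite{ZG} obtained the optimal evolution time using product states and measurements. Their protocol draws a new input for each shot and keeps all $n$ outcome bits. Access through approximate expectation values is also studied under the name of quantum statistical queries \cite{AGY,WD,Angrisani}, where searches of Goldreich--Levin type spend of order $n$ queries on each large coefficient. We know of no earlier method that estimates a general nearly sparse Hamiltonian from $o(s\log d)$ expectation values.

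In this work we give such a method. If each expectation value is accurate to $\eta\le(256s)^{-5}$, the number of configurations is
\[
\bO\!\left(\frac{s\log d}{\log(1/\eta)}+s\log(2s\log d)\right).
\]
This is never larger in order than the count of Ref.~\cite{Shabani}. We prove that a nonadaptive scheme for arbitrary Pauli terms with polynomially many configurations needs $\eta\le d^{-1/2}\,{\rm poly}(n)$. At that precision, and for $s={\rm poly}(n)$, our cost per term is $\bO(\log\log d)$ in place of $\bO(\log d)$. Our method also works at inverse-polynomial precision, where we prove a matching lower bound. It needs no concentration hypothesis, its post-processing is polynomial, and its error is controlled by the $l_2$ norm of the tail.

Two features of Ref.~\cite{Shabani} are given up. Our observables depend on earlier data, and our success probability is for each fixed Hamiltonian, not for all Hamiltonians at once. For linear measurements of a classical vector, both changes are necessary to get below the compressed sensing count \cite{DIPW,FR}. In addition, our noise term scales as $\eta^{1/5}$ and is not linear in $\eta$. We do not improve the known bounds on shots or evolution time.

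Several ingredients come from earlier work. Using the second order in time to find the support and the first order to obtain signed coefficients follows Refs.~\cite{Yu,ZG}. Forming candidates from bit-flip patterns in two conjugate bases is taken from Ref.~\cite{ZG}. The $\log\log$ search adapts the one-sparse recovery of Indyk, Price and Woodruff \cite{IPW}; see also Ref.~\cite{NSWZ}. The last step is a CountSketch \cite{CCF}, realized by Walsh--Hadamard aliasing as in Ref.~\cite{HYF}. The classical adaptive algorithms do not apply directly, because they measure arbitrary linear functionals of $h$. On a product state, Pauli terms interfere and can cancel exactly. The main new step is a schedule of input states that overcomes this interference with only $\bO(s)$ searches in total, without knowing the sizes of the coefficients or of the tail.

\section{Quantum dynamical equations}
\label{sec:dyn}

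Logarithms are to base two, and bit strings are added modulo two. For $\alpha=(x,z)$ with $x,z\in\{0,1\}^n$, let $P_{\alpha}=i^{|x\wedge z|}X^xZ^z$ be the corresponding Pauli operator, where $|x\wedge z|$ counts the common ones. We consider
\begin{equation}
H=\sum_{\alpha\ne0}h_\alpha P_\alpha,\qquad \|H\|_{spec}\le\Lambda,
\label{H}
\end{equation}
with real $h_\alpha$ and known $\Lambda$. Fix $1\le s\le d^2-1$. Let $S$ be a set of $s$ labels with the largest $|h_\alpha|$, let $h(s)$ be the restriction of $h$ to $S$, and put $\sigma=\|h-h(s)\|_2$.

A \emph{configuration} consists of a state $\ket\psi$, a time $t\ge0$ and an observable $M$ with $\|M\|_{spec}\le1$. It returns one number within the \emph{tolerance} $\eta$ of
\begin{equation}
p=\bra\psi e^{itH}Me^{-itH}\ket\psi .
\label{p}
\end{equation}
The error may depend in any way on $H$ and on everything that has happened so far, but not on future random choices of the algorithm. An algorithm is \emph{nonadaptive} if it selects all configurations before seeing any answer.

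We call a configuration \emph{local} if $\ket\psi$ is a product of single-qubit Pauli eigenstates and $M$ is measured by reading each qubit in a fixed Pauli basis and applying a function with values in $[-1,1]$ to the outcomes. This function may involve all $n$ outcomes. Two different functions count as two configurations, even when the state and the basis are the same. No randomization of the state or the basis takes place within a configuration.

On a computational basis state $\ket a$, the operator $P_{x,z}$ flips the bits marked by $x$. We call $x$ its \emph{pattern} and write
\begin{equation}
F_a(x)=\bra{a+x}H\ket a=\sum_z i^{|x\wedge z|}(-1)^{a\cdot z}h_{x,z}.
\label{F}
\end{equation}
For uniformly random $a$, orthogonality of characters gives
\begin{equation}
\E\,|F_a(x)|^2=\sum_z h_{x,z}^2=:w(x).
\label{w}
\end{equation}
The probability of observing the pattern $x$ after time $t$ is
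\begin{equation}
\mu_a(x)=|\bra{a+x}e^{-itH}\ket a|^2 .
\label{mu}
\end{equation}
For $x\neq0$ and short times it is close to $t^2|F_a(x)|^2$; appendix~\ref{app:short} bounds the difference. For any $\varphi:\{0,1\}^n\to[0,1]$, the local configuration with input $\ket a$ and $M=\sum_x\varphi(x)\ket{a+x}\bra{a+x}$ returns $\sum_x\varphi(x)\mu_a(x)$ to within $\eta$. For a set $G$ of patterns we write $w(G)$ and $\mu_a(G)$ for the sums over $G$.

\section{Adaptive Hamiltonian estimation}
\label{sec:alg}

The algorithm first finds the important patterns and then estimates coefficients. We use units in which $\Lambda=1$ and set
\begin{equation}
b=\log(1/\eta),\qquad \varepsilon=256\,s\,\eta^{1/5},\qquad t=\frac{\varepsilon}{8\sqrt s},\qquad \kappa=2^{-15}s^{-2}.
\label{par}
\end{equation}
The assumption $\eta\le(256s)^{-5}$ gives $\varepsilon\le1$ and $b\ge40$.

The basic tool is a subroutine \textsc{Draw}, given in appendix~\ref{app:draw}. For inputs $a_1,\dots,a_R$, it uses expectation values to imitate one sample from $\sum_r\mu_{a_r}$. It places the patterns at random points of the unit interval, isolates one point by bisection, and locates that point by measuring centers of mass in shrinking intervals. The cost is $R+\bO(\log(2sn)+n/b)$ configurations.

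The difficulty is the choice of $R$. The operator $X\otimes\ket0\bra0^{\otimes k}$ has $2^k$ Pauli terms with a common pattern, and it annihilates all but a fraction $2^{-k}$ of the inputs. A pattern shared by $c$ terms can therefore require $R$ of order $c$. Taking $R$ of order $s$ in every call would cost of order $s^2$ configurations. However, at most $s/c$ patterns are shared by $c$ or more terms of $S$. We therefore double $R$ from one level to the next while halving the number of calls.

\medskip
\noindent\emph{Step 1.} Start with $\cX=\emptyset$. For each level $j=0,1,\dots,\lceil\log s\rceil$, perform $K_j=\lceil 2^{22-j}s\rceil$ rounds. In each round, choose $R_j=72\cdot2^j$ new independent uniform strings $a_r$. Run \textsc{Draw}, with parameter $\kappa$, on the measures $\mu_{a_r}$ restricted to the complement of $\cX\cup\{0\}$. If it returns a nonzero pattern, add that pattern to $\cX$.

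\smallskip
\noindent\emph{Step 2.} Repeat Step 1 with all states and observables conjugated by a Hadamard gate on every qubit, and call the resulting set $\cZ$. The conjugation maps $P_{x,z}$ to $\pm P_{z,x}$. Form the candidate set
\[
\cC=\big[(\cX\cup\{0\})\times(\cZ\cup\{0\})\big]\setminus\{(0,0)\}.
\]

\noindent\emph{Step 3.} Estimate all coefficients in $\cC$ by the procedure of appendix~\ref{app:coef}, which uses $\bO(s\log 2s)$ local configurations. Keep the $\min(s,|\cC|)$ estimates of largest magnitude and set all other entries to zero.
\medskip

The input states and measurement bases do not depend on the data. Adaptivity enters only in deciding which function to average on which input. The numerical constants are chosen to simplify the proofs and have not been optimized.

\section{Algorithm efficiency}
\label{sec:eff}

\noindent\textbf{Theorem 1.} \textit{There are absolute constants $C_1,C_2$ such that the following holds for all $1\le s\le d^2-1$, $0<\eta\le(256s)^{-5}$ and $0<\delta\le1/3$. A randomized adaptive algorithm uses
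\begin{equation}
m\le C_1\,s\left[\frac{\log d}{\log(1/\eta)}+\log(2s\log d)\right]\log\frac1\delta
\label{m}
\end{equation}
local configurations of tolerance $\eta$ and returns an $s$-sparse vector $h^\star$. For each Hamiltonian of the form (\ref{H}), with probability at least $1-\delta$,
\begin{equation}
\|h^\star-h\|_2\le 12\,\|h-h(s)\|_2+C_2\,s\Lambda\,\eta^{1/5}.
\label{err}
\end{equation}
The classical processing, and the evaluation of each observable on an outcome string, take a number of arithmetic operations polynomial in $s$, $n$ and $\log(1/\delta)$.}
\medskip

The proof occupies appendices~\ref{app:short}--\ref{app:coef}. The data are those of the exact evolution (\ref{p}), so Eq.~(\ref{err}) already includes the error of the short time expansion. Every entry outside the $2s$ largest has magnitude at most $\|h-h(s)\|_1/s$, and hence
\[
\|h-h(2s)\|_2\le\|h-h(s)\|_1/\sqrt s .
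\]
Running the algorithm with $2s$ in place of $s$ thus also gives the tail term of Eq.~(\ref{old}).

The next result shows that the first term of Eq.~(\ref{m}) is necessary, and that adaptivity is necessary at moderate precision. It is proved in appendix~\ref{app:lower}.

\medskip
\noindent\textbf{Theorem 2.} \textit{Consider randomized algorithms that use at most $m$ configurations of tolerance $0<\eta\le1$, with arbitrary states, ancillas, times and observables of norm at most one.}

\textit{(a) Let $s<d^2-1$. Suppose that an adaptive algorithm has $l_2$ error at most $\Lambda/(2\sqrt s)$, with probability at least $2/3$, for each $s$-sparse Hamiltonian of the form (\ref{H}). Then}
\begin{equation}
m\ge\frac{\frac s2\log\frac{d^2-1}{4s}-1}{\log(3/\eta)} .
\label{lower}
\end{equation}

\textit{(b) Suppose that a nonadaptive algorithm has $l_2$ error less than $\Lambda$, with probability at least $2/3$, for each $H=\pm\Lambda P_\alpha$ with $\alpha\neq0$. Then $m\ge\eta^2d/4$.}
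\medskip

For a sufficiently small absolute constant $c_0$ and $\eta\le c_0s^{-8}$, Theorem~1 solves the task in part (a). The optimal number of configurations for that task is therefore
\begin{equation}
\Theta\!\left(\frac{s\log d}{\log(1/\eta)}\right)
\qquad\text{whenever}\qquad
d^{-1/\log(2s\log d)}\le\eta\le c_0s^{-8}.
\label{tight}
\end{equation}
In this range, entanglement, ancillas and long evolution times save at most a constant factor.

As an example, let $s$ be polynomial in $n$ and let $\delta$ be constant. At a sufficiently small inverse-polynomial tolerance the optimal count is $\Theta(sn/\log n)$, whereas nonadaptive schemes need exponentially many configurations. By Hoeffding's inequality, $\bO(\eta^{-2}\log(m/\delta))$ shots per configuration achieve the tolerance in all configurations, except with probability $\delta$. The entire experiment then has polynomial cost.

For $\eta\le 2^{-n/\log n}$ the count is $\bO(s\log n)=\bO(s\log\log d)$. Such precision cannot be reached by averaging polynomially many shots. It is nevertheless much coarser than the precision $2^{-n/2}\,{\rm poly}(n)$ that Theorem~2(b) demands of the schemes of Refs.~\cite{Shabani,Tu} when all Pauli terms are allowed.

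\section{Slowly decaying couplings and other bases}

\subsection{Slowly decaying couplings}

The $l_2$ tail in Eq.~(\ref{err}) matters when there are many weak couplings. Suppose that the $k$th largest coefficient has magnitude at most $Jk^{-\rho}$, with $\rho>1/2$. Then $\sigma\le Js^{1/2-\rho}/\sqrt{2\rho-1}$, independently of $d$. For $\rho\le1$ the same decay gives no dimension-independent bound on the $l_1$ tail in Eq.~(\ref{old}).

The weights of the Pauli terms play no role in Theorem~1. It covers, for instance, the long strings produced by a fermion-to-qubit mapping, even if the mapping is unknown. The gain in the number of configurations concerns this unrestricted setting. If the terms are known to lie in a list of polynomial length, the logarithm in the compressed sensing count is already of order $\log n$.

\subsection{Other operator bases}

Reference~\cite{Shabani} allows any known operator basis. The same generality is available here if entangled configurations are permitted. Interference then disappears, and the argument is close to the classical one of Ref.~\cite{IPW}.

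\medskip
\noindent\textbf{Corollary.} \textit{Let $d\ge2$ be arbitrary, and let $\{\Gamma_\alpha\}$ be a Hermitian operator basis with $\Gamma_0=I$ and ${\rm Tr}(\Gamma_\alpha\Gamma_{\alpha'})=d\,\delta_{\alpha\alpha'}$. For $H=\sum_{\alpha\ne0}h_\alpha\Gamma_\alpha$ with $\|H\|_{spec}\le\Lambda$, and $s,\eta,\delta$ as in Theorem~1, the bounds (\ref{m}) and (\ref{err}) are achieved with a maximally entangled input and joint observables on the system and an ancilla.}
\medskip

The proof is at the end of appendix~\ref{app:coef}. We make no claim about the cost of implementing these joint observables.

\section{Outlook}

With adaptive observables, the number of expectation values needed to estimate a sparse Hamiltonian depends on their precision, and Eq.~(\ref{tight}) determines it over a wide range. We do not know whether the term $s\log(2s\log d)$ is necessary for product inputs at still higher precision. We have not optimized the exponent $1/5$ in the noise term or the number of adaptive rounds. It would also be useful to know how much of the saving remains when each observable acts on only a few qubits.

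\appendix

\section{Norms and short time estimates}
\label{app:short}

For vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $l_1$ and $l_2$ norms. For operators, $\|\cdot\|_{spec}$ and $\|\cdot\|_{fro}$ are the spectral and Frobenius norms. In appendices~\ref{app:short}--\ref{app:coef} we rescale time so that $\Lambda=1$.

The second time derivative of Eq.~(\ref{p}) is bounded by $\|[H,[H,M]]\|_{spec}\le4$. Taylor's theorem gives, for all $t\ge0$,
\begin{equation}
\big|\,p-\bra\psi M\ket\psi-2t\,{\rm Im}\bra\psi MH\ket\psi\,\big|\le2t^2 .
\label{first}
\end{equation}
Similarly, $\|e^{-itH}-I+itH\|_{spec}\le t^2/2$. Applying this to $\ket a$ gives
\[
\sum_{x\ne0}\big(\sqrt{\mu_a(x)}/t-|F_a(x)|\big)^2\le t^2/4 .
\]
By the triangle inequality, for all strings $a_1,\dots,a_R$ and every set $G$ of nonzero patterns,
\begin{equation}
\left|\Big(\frac1{Rt^2}\sum_{r}\mu_{a_r}(G)\Big)^{1/2}-\Big(\frac1R\sum_r\sum_{x\in G}|F_{a_r}(x)|^2\Big)^{1/2}\right|\le\frac t2 .
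\label{second}
\end{equation}

\section{Drawing a pattern from expectation values}
\label{app:draw}

Let $\mu_1,\dots,\mu_R$ be nonnegative measures on $\{0,1\}^n$ with total masses $T_1,\dots,T_R$. A query specifies an index $r$ and a function $\varphi$ with values in $[0,1]$, and returns $\sum_x\varphi(x)\mu_r(x)$ to within $\eta=2^{-b}$, where $b\ge40$. For $0<\kappa\le1$, call a pair $(r,x)$ \emph{heavy} if
\[
\mu_r(x)\ge\max\{\kappa T_r,\ \eta^{4/5}\}.
\]

\noindent\textbf{Lemma 1.} \textit{There is a procedure \textsc{Draw} that makes $R+\bO(\log(2n/\kappa)+n/b)$ queries and returns at most one pair. It returns each heavy pair $(r,x)$ with probability at least}
\begin{equation}
\frac{\mu_r(x)}{4\sum_{r'}(T_{r'}+3\eta)} .
\label{draw}
\end{equation}

\noindent\emph{Proof.} The procedure has three parts.

(i) Query each $T_r$, and add $2\eta$ to the answer to obtain $T_r^+\in[T_r+\eta,T_r+3\eta]$. Then choose $r$ with probability proportional to $T_r^+$, and choose $\zeta$ uniformly in $[0,T_r^+]$. Independently, choose a uniformly random invertible affine map $\pi$ of $\mathbb F_2^n$. Let $y(x)\in[0,1)$ be the number with binary digits $\pi(x)$. For $x\ne x'$, the pair $(y(x),y(x'))$ is uniform over pairs of distinct multiples of $2^{-n}$ in $[0,1)$.

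(ii) Starting from $[0,1)$, bisect $\ell=2\lceil\log(256/\kappa)\rceil\ge16$ times into half-open halves. At each step, query the $\mu_r$-mass of all $x$ with $y(x)$ strictly below the current midpoint. Keep the left half if the answer exceeds $\zeta$, and the right half otherwise. Let $I$ be the closure of the last interval, and set $k=\ell$.

(iii) While $k\le n$, write $I=[l,l+2^{-k}]$ and query
\[
A=\sum_{y(x)\in I}\mu_r(x),\qquad B=\sum_{y(x)\in I}2^k\big(y(x)-l\big)\mu_r(x).
\]
Let $\hat A,\hat B$ be the answers, and stop without output if $\hat A\le0$. Put $q=\min\{k/4,b/10\}\ge4$. Replace $I$ by the closed interval of length $2^{-k-\lfloor q\rfloor}$ centered at $l+2^{-k}\hat B/\hat A$, and replace $k$ by $k+\lfloor q\rfloor$. Once $k>n$, at most one $x$ has $y(x)\in I$. Return $(r,x)$ if there is one.

Each iteration of (iii) multiplies $k$ by at least $9/8$ or increases it by at least $b/20$. This gives the query bound.

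Fix a heavy pair $(r,x_*)$ and write $\mu_*=\mu_r(x_*)$ and $y_*=y(x_*)$. Condition on the numbers $T_{r'}^+$. Call $\pi$ \emph{isolating} if, for every integer $k\ge\ell$,
\begin{equation}
\mu_r\{x\ne x_*:\ |y(x)-y_*|\le2^{-k}\}\le2^{-k/2}\mu_* .
\label{iso}
\end{equation}
A given $x\ne x_*$ lies in this set with probability at most $2\cdot2^{n-k}/(2^n-1)\le4\cdot2^{-k}$. Since $T_r\le\mu_*/\kappa$, Markov's inequality shows that $\pi$ fails to be isolating with probability at most
\[
\sum_{k\ge\ell}4\cdot2^{-k/2}/\kappa\le14\cdot2^{-\ell/2}/\kappa<1/2 .
\]

Fix an isolating $\pi$, and let $\mu_<=\mu_r\{x:y(x)<y_*\}$. Consider the event that $r$ is chosen and
\[
\mu_<+\eta<\zeta<\mu_<+\mu_*-\eta .
\]
Its probability is $(\mu_*-2\eta)/\sum_{r'}T^+_{r'}$. This is at least $\mu_*/(2\sum_{r'}T^+_{r'})$, because $\eta/\mu_*\le2^{-b/5}\le2^{-8}$. To prove Eq.~(\ref{draw}), it remains to show that the output on this event is $(r,x_*)$.

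In (ii), a midpoint at or below $y_*$ gives an answer at most $\mu_<+\eta<\zeta$. A midpoint above $y_*$ gives an answer at least $\mu_<+\mu_*-\eta>\zeta$. So the half containing $y_*$ is always kept.

In (iii), suppose that $y_*\in I$, and put $\theta=2^k(y_*-l)\in[0,1]$. The point $x_*$ contributes nothing to $B-\theta A$, so Eq.~(\ref{iso}) gives $|B-\theta A|\le2^{-k/2}\mu_*$. Also $\hat A\ge\mu_*/2$. Hence
\[
|\hat B/\hat A-\theta|\le\frac{2^{-k/2}\mu_*+2\eta}{\mu_*/2}
\le2\cdot2^{-k/2}+4\cdot2^{-b/5}\le6\cdot2^{-2q}\le\tfrac12\,2^{-\lfloor q\rfloor}.
\]
The new interval therefore contains $y_*$. By induction so does the last one.\done

\section{Finding the important patterns}
\label{app:patterns}

Let $c(x)$ be the number of labels $(x,z)$ in $S$, and let $v(x)$ be the sum of $h_{x,z}^2$ over these labels. Call $x\ne0$ \emph{essential} if $c(x)\ge1$ and $v(x)\ge w(x)/2$. Every other nonzero pattern satisfies $w(x)\le2(w(x)-v(x))$. Thus
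\begin{equation}
\sum_{x\ne0\ {\rm not\ essential}}w(x)\le2\sigma^2 .
\label{iness}
\end{equation}
We first show that a set of essential patterns is visible on a sufficiently large batch of inputs.

\medskip
\noindent\textbf{Lemma 2.} \textit{Let $c\geq1$ be an integer, and let $G$ be a set of essential patterns with $c(x)\le c$. For $R=72c$ independent uniform strings $a_r$, with probability at least $7/8$,}
\[
\frac1R\sum_r\sum_{x\in G}|F_{a_r}(x)|^2\ge\frac{w(G)}{16}.
\]

\noindent\emph{Proof.} Put $v=\sum_{x\in G}v(x)\ge w(G)/2$. We may assume $v>0$. Regard $F_a$ as a vector indexed by $G$, and let $f_a$ be the vector obtained by keeping only the labels of $S$ in Eq.~(\ref{F}). Cauchy--Schwarz gives $\|f_a\|_2^2\le cv$ for every $a$. Orthogonality of characters gives
\[
\E\|f_a\|_2^2=\E\,{\rm Re}\langle f_a,F_a\rangle=v,\qquad \E\|F_a\|_2^2=w(G)\le2v .
\]
So $\|f_a\|_2^2$ has variance at most $cv^2$, and ${\rm Re}\langle f_a,F_a\rangle$ has variance at most $2cv^2$. By Chebyshev's inequality, except with probability $c/R+8c/R=1/8$,
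\[
\frac1R\sum_r\|f_{a_r}\|_2^2\le2v
\qquad\text{and}\qquad
\frac1R\sum_r{\rm Re}\langle f_{a_r},F_{a_r}\rangle\ge\frac v2 .
\]
Cauchy--Schwarz now yields $R^{-1}\sum_r\|F_{a_r}\|_2^2\ge(v/2)^2/(2v)=v/8\ge w(G)/16$.\done

\medskip
\noindent\textbf{Lemma 3.} \textit{Step 1 uses $\bO(sn/b+s\log(2sn))$ local configurations and produces a set with $|\cX|=\bO(s)$. With probability at least $0.99$,}
\begin{equation}
\sum_{x\notin\cX\cup\{0\}}w(x)\le4\sigma^2+\varepsilon^2 .
\label{missed}
\end{equation}

\noindent\emph{Proof.} There are $\sum_jK_j=\bO(s)$ rounds, and $K_jR_j=\bO(s)$ at each of the $\bO(\log2s)$ levels. The bounds on the size and the cost follow from Lemma~1.

Let $E_j$ be the set of essential patterns with $2^{j-1}<c(x)\le2^j$, and define
\[
N_j=\sum_{i\ge j}|E_i|,\qquad \gamma_j=\frac{2^jN_j}{4s},\qquad \beta=2\sigma^2+\varepsilon^2 .
\]
A pattern $x\in E_i$ contributes less than $2^{i+1}<4c(x)$ to $\sum_j2^jN_j$. Since $\sum_xc(x)\le s$, we have $\sum_j\gamma_j\le1$.

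Say that level $j$ \emph{succeeds} if, at its end,
\begin{equation}
w(E_j\setminus\cX)\le\gamma_j\beta .
\label{target}
\end{equation}
Once this inequality holds it remains true, since $\cX$ only grows. If all levels succeed, Eq.~(\ref{iness}) bounds the missed weight by $2\sigma^2+\beta$, which is Eq.~(\ref{missed}). A level with $E_j=\emptyset$ always succeeds. Fix a level with $E_j\ne\emptyset$, and condition on any history in which all earlier levels succeeded. Write $\gamma=\gamma_j$ and $R=R_j$, and note that $1/(4s)\le\gamma\le1$.

\emph{One round.} Suppose that Eq.~(\ref{target}) is false at the start of a round. Let $G=\bigcup_{i\ge j}E_i\setminus\cX$, so that $|G|\le s$. We claim that the round adds an element of $G$ to $\cX$ with probability at least $2^{-14}\gamma$.

Let $D$ be the set of nonzero patterns outside $\cX\cup G$. These are inessential or left over from earlier levels, so $w(D)\le2\sigma^2+\beta\le2\beta$. Apply Lemma~2 to $E_j\setminus\cX\subseteq G$, and apply Eq.~(\ref{w}) and Markov's inequality to $D$. With probability at least $3/4$, the new inputs satisfy
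\[
\frac1R\sum_r\sum_{x\in G}|F_{a_r}(x)|^2\ge\frac{\gamma\beta}{16},\qquad
\frac1R\sum_r\sum_{x\in D}|F_{a_r}(x)|^2\le16\beta .
\]
Fix such inputs, and put $\nu=(Rt^2)^{-1}\sum_r\mu_{a_r}$ and $g=\nu(G)$. By Eq.~(\ref{par}), $t\le\sqrt{\gamma\beta}/4$ and $t\le\sqrt\beta/8$. Equation~(\ref{second}) then gives
\[
g\ge\frac{\gamma\beta}{64}\ge\frac{\varepsilon^2}{256s},\qquad
\nu(D)\le\Big(4+\frac1{16}\Big)^2\beta\le17\beta\le\frac{1088\,g}{\gamma}.
\]
The measures passed to \textsc{Draw} are supported on $G\cup D$. Their total masses therefore obey
\begin{equation}
\sum_rT_r\le1089\,Rt^2g/\gamma .
\label{total}
\end{equation}
Moreover, $t^2g\ge2^{-14}\varepsilon^4s^{-2}$ and $\eta^{4/5}=2^{-32}\varepsilon^4s^{-4}$. Hence $s\eta^{4/5}\le t^2g/4$ and $3\eta\le t^2g$.

The pairs $(r,x)$ with $x\in G$ have total mass $Rt^2g$. Those that are not heavy have total mass at most
\[
s\sum_r\big(\kappa T_r+\eta^{4/5}\big)\le Rt^2g\Big(4356\,s^2\kappa+\frac14\Big)\le\frac{Rt^2g}2 .
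\]
Summing Eq.~(\ref{draw}) over the heavy ones and using Eq.~(\ref{total}), we find that \textsc{Draw} returns an element of $G$ with probability at least
\[
\frac{Rt^2g/2}{4\cdot1090\,Rt^2g/\gamma}=\frac\gamma{8720}.
\]
Multiplying by $3/4$ proves the claim.

\emph{One level.} Call a round \emph{productive} if Eq.~(\ref{target}) holds at its start or if it adds an element of $G$. Given the past, each round is productive with probability at least $2^{-14}\gamma$. The number $V$ of productive rounds at level $j$ thus satisfies
\[
\E\,2^{-V}\le(1-2^{-15}\gamma)^{K_j}\le e^{-32N_j}.
\]
If the level fails, then Eq.~(\ref{target}) was false throughout it. Every productive round then found a new element of $\bigcup_{i\ge j}E_i$, and at least one element was never found. So $V<N_j$, which has probability at most $2^{N_j}e^{-32N_j}\le e^{-31N_j}$.

\emph{All levels.} On the levels with $E_j\ne\emptyset$, the numbers $N_j$ are distinct positive integers. The probability that some level fails is therefore at most $\sum_{N\ge1}e^{-31N}<0.01$.\done

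\section{Estimating the coefficients}
\label{app:coef}

\noindent\textbf{Lemma 4.} \textit{Let $\cX$ be a nonempty set of nonzero patterns, and let $L\ge1$ be an integer. From $\bO(sL)$ local configurations one obtains estimates $\hat h_{x,z}$ for all $x\in\cX$ and all $z$. Each of them satisfies, with probability at least $1-e^{-L/32}$,}
\begin{equation}
|\hat h_{x,z}-h_{x,z}|\le\frac{\sigma}{8\sqrt s}+\frac32|\cX|\sqrt\eta .
\label{linf}
\end{equation}

\noindent\emph{Proof.} For $u\in\{0,1\}^n$ and $\omega=(a',a)\in\{0,1\}^{2n}$, use the input $\ket a$, the time $\sqrt\eta$ and the observable
\[
M=\frac1{|\cX|}\sum_{x\in\cX}(-1)^{a'\cdot x+a\cdot(x\wedge u)}P_{x,x\wedge u}.
\]
This configuration is local. Indeed $\|M\|_{spec}\le1$, and every summand is diagonal when qubit $k$ is read in the $X$ basis for $u_k=0$ and in the $Y$ basis for $u_k=1$. We have
\[
M\ket a=\frac1{|\cX|}\sum_{x\in\cX}(-1)^{a'\cdot x}\,i^{|x\wedge u|}\ket{a+x}.
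\]
So $\bra aM\ket a=0$, and Eq.~(\ref{F}) gives
\[
|\cX|\,{\rm Im}\bra aMH\ket a=\sum_\alpha(-1)^{\omega\cdot\alpha}\chi_\alpha h_\alpha ,
\]
where $\chi_{x,z}={\rm Im}\,i^{|x\wedge z|-|x\wedge u|}$ for $x\in\cX$ and $\chi_{x,z}=0$ otherwise. Let $\hat p(\omega)$ be the returned value multiplied by $|\cX|/(2\sqrt\eta)$. By Eq.~(\ref{first}),
\begin{equation}
\Big|\hat p(\omega)-\sum_\alpha(-1)^{\omega\cdot\alpha}\chi_\alpha h_\alpha\Big|\le\xi:=\frac32|\cX|\sqrt\eta .
\label{walsh}
\end{equation}
For $x\in\cX$, we have $\chi_{x,z}=\pm1$ if $x\cdot(z+u)$ is odd, and $\chi_{x,z}=0$ otherwise. Since $x\ne0$, the first case has probability $1/2$ for uniform $u$.

Choose the integer $q$ with $512s\le2^q<1024s$. In one \emph{trial}, draw $u$, a string $\omega_0\in\mathbb F_2^{2n}$ and a matrix $W\in\mathbb F_2^{2n\times q}$, all uniformly and independently. Measure $\hat p(\omega_0+W\lambda)$ for every $\lambda\in\mathbb F_2^q$. For a label $\alpha$ with $\chi_\alpha\ne0$, the trial supplies the estimate
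\[
\chi_\alpha\,2^{-q}\sum_\lambda(-1)^{(\omega_0+W\lambda)\cdot\alpha}\,\hat p(\omega_0+W\lambda).
\]
By Eq.~(\ref{walsh}), this lies within $\xi$ of
\[
h_\alpha+\chi_\alpha\sum_{\substack{\alpha'\ne\alpha\\ W^T(\alpha+\alpha')=0}}(-1)^{\omega_0\cdot(\alpha+\alpha')}\chi_{\alpha'}h_{\alpha'} .
\]
Condition on $u$. Each $\alpha'\ne\alpha$ enters the last sum with probability $2^{-q}$. Some label of $S$ enters with probability at most $1/512$. The contribution of the other labels has second moment at most $2^{-q}\sigma^2$, since the average over $\omega_0$ removes the cross terms. It exceeds $\sigma/(8\sqrt s)$ in magnitude with probability at most $1/8$. A supplied estimate thus obeys the bound (\ref{linf}) with probability at least $3/4$.

Perform $L$ independent trials, and let $\hat h_\alpha$ be a median of the supplied estimates, or zero if there are none. Score a trial $+1$ if it supplies an estimate and neither of the two bad events above occurs, $-1$ if it supplies one and a bad event occurs, and $0$ otherwise. The scores do not involve the measurement errors. They are independent and have mean at least $1/4$. By Hoeffding's inequality their sum is positive with probability at least $1-e^{-L/32}$. In that case the median obeys Eq.~(\ref{linf}).\done

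\medskip
\noindent\emph{Proof of Theorem 1.} Apply Lemma~3 to $H$ and to its Hadamard conjugate. We get $|\cC|=\bO(s^2)$ and, with probability at least $0.98$,
\begin{equation}
\sum_{\alpha\notin\cC}h_\alpha^2\le8\sigma^2+2\varepsilon^2 .
\label{outside}
\end{equation}
Use Lemma~4 for the candidates with $x\ne0$. Use its Hadamard conjugate, with $\cZ$ in place of $\cX$, for the candidates $(0,z)$. With $L=\bO(\log2s)$, a union bound shows that, with probability at least $0.99$, every candidate is estimated to within
\[
\Delta=\frac\sigma{8\sqrt s}+\bO(s\sqrt\eta).
\]

Let $\cT\subseteq\cC$ be the set kept in Step 3. If $(S\cap\cC)\setminus\cT$ is nonempty, then $|\cT|=s$. Its elements $\alpha$ can then be matched to distinct elements $\alpha'\in\cT\setminus S$, and $|h_\alpha|\le|h_{\alpha'}|+2\Delta$ for each matched pair. Hence
\[
\sum_{\alpha\in(S\cap\cC)\setminus\cT}h_\alpha^2\le2\sigma^2+8s\Delta^2 .
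\]
The labels in $\cT$ contribute at most $s\Delta^2$ to the squared error, and those outside $S\cup\cT$ contribute at most $\sigma^2$. Together with Eq.~(\ref{outside}), this gives
\[
\|h^\star-h\|_2^2\le11\sigma^2+2\varepsilon^2+9s\Delta^2\le12\sigma^2+2\varepsilon^2+\bO(s^3\eta).
\]
Since $s\eta^{3/5}\le1$, we have $s^3\eta\le s^2\eta^{2/5}$. One run therefore has error at most $\Delta_0=4\sigma+\bO(s\eta^{1/5})$ with probability at least $0.97$. It uses $\bO(sn/b+s\log(2sn))$ configurations.

Perform $\bO(\log(1/\delta))$ runs with fresh randomness. The success bound for each run holds conditionally on the earlier ones. So with probability at least $1-\delta$, more than half of the outputs lie within $\Delta_0$ of $h$. Return the output that is the center of the smallest ball containing more than half of the outputs. That ball has radius at most $2\Delta_0$ and contains an accurate output. The final error is at most $3\Delta_0$, which is Eq.~(\ref{err}) once $\Lambda$ is restored.

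Each observable is evaluated by an affine map over $\mathbb F_2$, comparisons, and a lookup or sum over $\bO(s)$ patterns. Each of the $\bO(s^2)$ estimates is a median of at most $L$ sums of $\bO(s)$ terms. The classical cost is therefore polynomial.\done

\medskip
\noindent\emph{Proof of the Corollary.} Let $\ket{\Gamma_0}$ be a maximally entangled state and put $\ket{\Gamma_\alpha}=(\Gamma_\alpha\otimes I)\ket{\Gamma_0}$. These vectors form an orthonormal basis, and $\bra{\Gamma_\alpha}H\otimes I\ket{\Gamma_0}=h_\alpha$. Encode the labels as strings of $\lceil2\log d\rceil$ bits, with the zero string for the identity, and treat these strings as the patterns. Run Step 1 with the input $\ket{\Gamma_0}$ every time and with observables diagonal in this basis.

Equations~(\ref{w}) and (\ref{second}) hold with $F(\alpha)=h_\alpha$ and $w(\alpha)=h_\alpha^2$. We have $c(\alpha)\le1$, and Lemma~2 is trivial because $F$ is not random. So Lemma~3 gives a set $\cC$ of $\bO(s)$ labels that satisfies Eq.~(\ref{outside}) with probability at least $0.99$.

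For each $\alpha\in\cC$, measure $M=i(\ket{\Gamma_0}\bra{\Gamma_\alpha}-\ket{\Gamma_\alpha}\bra{\Gamma_0})$ at time $\sqrt\eta$. By Eq.~(\ref{first}), the answer divided by $2\sqrt\eta$ is within $\frac32\sqrt\eta$ of $h_\alpha$. Truncation and repetition as in the proof of Theorem~1 complete the argument.\done

\section{Lower bounds}
\label{app:lower}

\noindent\emph{Proof of Theorem 2(a).} We use Lemma~10.12 of Ref.~\cite{FR}: for integers $s<N$, an $N$-element set has at least $(N/4s)^{s/2}$ subsets of size $s$ whose pairwise intersections have size less than $s/2$. Take $N=d^2-1$, and associate with each such subset $U$ the Hamiltonian $(\Lambda/s)\sum_{\alpha\in U}P_\alpha$. These Hamiltonians have norm at most $\Lambda$, and their coefficient vectors are more than $\Lambda/\sqrt s$ apart. So an output is accurate for at most one of them.

Answer each configuration by rounding $p$ to the nearest multiple of $2\eta$. There are at most $1/\eta+2\le3/\eta$ possible answers. For fixed random choices, the algorithm thus has at most $(3/\eta)^m$ possible outputs. Averaging its success probability over the family gives $(3/\eta)^m\ge\frac23(N/4s)^{s/2}$, which implies Eq.~(\ref{lower}).\done

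\medskip
\noindent\emph{Proof of Theorem 2(b).} We use Parseval's identity, as in the lower bounds for classical statistical queries \cite{Blum}. Mixed inputs can be purified with an ancilla, on which $P_\alpha$ acts as the identity. For $H=\pm\Lambda P_\alpha$,
\[
e^{itH}Me^{-itH}=\cos^2(\Lambda t)\,M+\sin^2(\Lambda t)\,P_\alpha MP_\alpha\pm i\sin(\Lambda t)\cos(\Lambda t)\,[P_\alpha,M].
\]
The two expectation values therefore differ from their mean by at most $|\bra\psi P_\alpha M\ket\psi|$. Whenever this number is at most $\eta$, we return the mean, which does not depend on the sign. Now
\[
\sum_\alpha|\bra\psi P_\alpha M\ket\psi|^2=d\,\big\|{\rm Tr}_{\rm anc}\big(M\ket\psi\bra\psi\big)\big\|_{fro}^2\le d,
\]
because the Frobenius norm is at most the trace norm and a partial trace does not increase the trace norm. One configuration can thus reveal the sign for at most $d/\eta^2$ labels.

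Choose $\alpha\ne0$ and the sign uniformly at random. The configurations are independent of this choice. Except with probability $md/[\eta^2(d^2-1)]$, no answer depends on the sign. In that case the algorithm succeeds with probability at most $1/2$, since no output is accurate for both signs. It follows that
\[
\frac23\le\frac12+\frac{md}{2\eta^2(d^2-1)} ,
\]
and so $m\ge\eta^2(d^2-1)/(3d)\ge\eta^2d/4$.\done

\end{document}
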